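\documentclass[nofootinbib,onecolumn,pre,aps,10pt,floatfix]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hf}{\mathcal{H}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Beyond Leiden: guaranteeing nearly subset optimal communities in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Leiden algorithm is a standard method for finding communities in networks.
Its strongest guarantee is subset optimality: eventually, no subset of a community can gain by moving.
This guarantee comes without a time bound.
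We show that the wait can be exponentially long, even on unweighted networks and even if any approximation factor is accepted.
We then introduce an extension of the algorithm that keeps all its guarantees and that controls all subsets of all communities after polynomially many steps.
The only loss is a factor $\alpha$ in the resolution $\gamma$ at which a subset is held to its own community.
For modularity and for the Constant Potts Model (CPM) on $n$ nodes, we obtain $\alpha=O(\sqrt{\log n})$.
For CPM on unweighted networks, we obtain $\alpha=O(\sqrt{\log(2/\gamma)})$, whatever the size of the network.
At every fixed rational $\gamma\in(0,1)$, the threshold for these networks is sharp: each fixed $\alpha>1$ is attained in deterministic polynomial time, while $\alpha=1$ is NP-hard.
Improving the order of the general bound would improve the best known approximation ratio for sparsest cut.
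\end{abstract}

\maketitle

\section{Introduction}

\noindent A common way to summarise a large network is to divide its nodes into densely linked groups, or communities~\cite{Fortunato}.
The division is usually chosen by maximising a quality function, such as modularity~\cite{Newman} or the Constant Potts Model (CPM)~\cite{CPM}.
Up to normalisation, both assign to a partition $\P$ the quality
\begin{equation}
  \Hf(\P)=\sum_{C\in\P}\ \sum_{\{u,v\}\subseteq C}\bigl(w_{uv}-\gamma\|u\|\,\|v\|\bigr),
  \label{eq:quality}
\end{equation}
where $w_{uv}$ is the weight of the edge between distinct nodes $u$ and $v$, $\|v\|$ is the size of node $v$ and $\gamma>0$ is the resolution.
In CPM, every node has size $1$.
In modularity, the size of a node is its degree, and $\gamma$ is the usual resolution divided by $2m$, where $m$ is the number of edges.

Exact maximisation is NP-hard~\cite{Brandes}, so applications rely on local search, notably the Louvain algorithm~\cite{Blondel} and the Leiden algorithm of Traag, Waltman and van Eck~\cite{Leiden}.
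The main theorem of~\cite{Leiden} says that repeated iterations of Leiden end in a \emph{subset optimal} partition, in which no subset of a community can raise the quality by moving elsewhere.
In particular, no community then has a sparse cut.
The theorem does not say when this happens, and the algorithm cannot tell that it has happened.

Other work gives efficient guarantees of a more limited kind.
Felipe, Avrachenkov and Menasch\'e~\cite{Felipe} bound the time needed to assign all individual nodes optimally under CPM.
Park et al.~\cite{Park} remove small edge cuts from Leiden communities by post-processing, without a guarantee on the quality.
Sparse cuts can be removed by recursive cutting~\cite{KVV} or by the local search of Oveis Gharan and Trevisan~\cite{OGT}, and their relation to optimal partitions is understood~\cite{Veldt,Louf}.
These results do not bound the quality gained by moving a subset to another community.
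For CPM at $\gamma=\frac12$, known as correlation clustering, Cohen-Addad et al.~\cite{CLPTYZ} use sampling to search over large moves, with the aim of approximating the total cost.
We know of no earlier polynomial-time counterpart of the main theorem of~\cite{Leiden} that gives a multiplicative guarantee for every subset at every resolution.

In this paper, we provide such a theorem.
We first show that Leiden itself does not satisfy it: for exponentially many iterations, its partitions may not be even approximately subset optimal (Section~\ref{sec:slow}).
We then add a search step that either finds a substantially better partition or certifies that all subsets are nearly optimally assigned (Section~\ref{sec:certified}).
The search draws on semidefinite programming for sparse cuts~\cite{ARV,ACMM,LTW} and on exhaustive sampling~\cite{AKK}.
Finally, we show that the word ``nearly'' cannot be dropped (Section~\ref{sec:complexity}).
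The main text explains the results, and the appendices contain the formal statements and proofs.

\section{Leiden algorithm}
\label{sec:leiden}

\noindent An iteration of Leiden cycles through three phases.
Nodes are first moved greedily between communities.
Each community is then refined into smaller groups by random mergers, with a parameter $\theta>0$ setting the amount of randomness.
Finally, the groups are contracted into nodes, so that each of them can move as a whole in the next cycle.

Suppose that a subset $S$ of a community $C$ moves to another community $D$, which may be empty.
Writing $E(S,D)$ for the total edge weight between $S$ and $D$, and $\|S\|$ for the total size of $S$, the gain is
\begin{equation}
  \Delta\Hf(S\mapsto D)=\bigl[E(S,D)-\gamma\|S\|\,\|D\|\bigr]-\bigl[E(S,C-S)-\gamma\|S\|\,\|C-S\|\bigr].
  \label{eq:gain}
\end{equation}
Subset optimality means that no such gain is positive.
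To measure progress towards it, we call a partition \emph{$\alpha$-subset optimal} if, for all such $S$, $C$ and $D$,
\begin{equation}
  E(S,D)-\gamma\|S\|\,\|D\|\ \le\ E(S,C-S)-\frac{\gamma}{\alpha}\|S\|\,\|C-S\|.
  \label{eq:alpha}
\end{equation}
The case $\alpha=1$ is subset optimality.
A larger $\alpha$ affects only the last term, and there is no additive error.
Taking $S=C$ shows that the partition is exactly \emph{$\gamma$-separated}: no two communities gain by merging.
Taking $D=\emptyset$ shows that it is \emph{uniformly $(\gamma/\alpha)$-dense}: every cut of every community has density at least $\gamma/\alpha$.

\subsection{Slow convergence}
\label{sec:slow}

The refinement of a community uses only the edges inside that community.
If the community is a clique, all subsets of a given size are therefore equally likely to be proposed for a move.
A large subset that is strongly attracted to another community may then go unnoticed.

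In Appendix~\ref{app:slow}, we turn this observation into a lower bound for CPM at $\gamma=\frac12$.
There are unweighted networks on which, with probability at least $0.99$, Leiden spends $2^{\Omega(n)}$ iterations in partitions that violate Eq.~(\ref{eq:alpha}) for every $\alpha$.
This happens from the usual singleton start, for every $\theta$ and for every way of breaking ties.

Badly connected communities can persist as well.
On a weighted network, Leiden may keep a community for $2^{\Omega(\sqrt n)}$ iterations although it has a cut whose density is a factor $\Omega(\sqrt n)$ below the resolution.
Thus no polynomial number of iterations suffices, and a different way of proposing subsets is needed.

\section{Certified Leiden algorithm}
\label{sec:certified}

\noindent An iteration of the \emph{certified Leiden algorithm} alternates between two steps.
It runs an ordinary Leiden iteration, and it then searches each pair $C,D$ for a subset of $C$ that should move to $D$.
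If the search finds one, the subset is moved and the two steps are repeated.
Otherwise the iteration ends.
Pseudo-code is given in Appendix~\ref{app:notation}.

The search need not find the best subset.
It is enough that, whenever some subset violates Eq.~(\ref{eq:alpha}), it finds a possibly different subset with a substantial gain at the original resolution $\gamma$.
The quality then never decreases, and only polynomially many repetitions are possible.

How well the search performs depends on
\begin{equation}
  \rho=\max\Bigl\{2,\ \max_{u\ne v}\frac{w_{uv}}{\gamma\|u\|\,\|v\|}\Bigr\},
  \label{eq:rho}
\end{equation}
which compares the strongest edge with the resolution.
For CPM on an unweighted network, $\rho\le\max\{2,1/\gamma\}$.

We give two search procedures.
The first solves a semidefinite programme, which assigns distances to the nodes of $C$.
If most nodes have many others nearby, the distances can be summarised by $O(\rho)$ representatives, and we apply the rounding of Arora, Rao and Vazirani~\cite{ARV} to these representatives alone.
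If most nodes have few others nearby, their short edges have little total weight, and we can afford to cut them.
This dichotomy removes the dependence on the size of the network.
The second procedure guesses a small sample of the unknown subset and recovers an almost equally good subset by linear programming.

\subsection{Guarantees}

Let $N$ be the total size of the nodes, so that $N=n$ for CPM and $N=2m$ for modularity.
Our main result is Theorem~\ref{thm:main} in Appendix~\ref{app:guarantees}.
From any initial partition, a single iteration gives an $\alpha$-subset optimal partition of at least the same quality, with either of the following bounds:
\begin{enumerate}
  \item $\alpha=O\bigl(\sqrt{\log\min\{n,\rho\}}\bigr)$, using at most $N^2+1$ Leiden iterations and expected polynomial additional time.
  \item $\alpha=1+\varepsilon$, using at most $2N^2/\varepsilon+1$ Leiden iterations and additional time $2^{O(\rho^3/\varepsilon^3)}$ times a polynomial.
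\end{enumerate}
The polynomials are in $N$ and the length of the input, and their degrees are absolute constants.
They are therefore polynomials in the input length for CPM with arbitrary weights and for modularity with polynomially bounded integer weights.
The guarantee on the output holds with certainty.

The same bounds hold when each Leiden iteration is replaced by greedy merging of communities.
This gives a stand-alone procedure, deterministic in the second case, that can be applied to the output of any community detection method.
When Leiden is used, all six guarantees of~\cite{Leiden} are retained, including exact subset optimality in the limit (Table~\ref{tbl:guarantees}).

\begin{table}[tb]
  \caption{Guarantees of the two algorithms. Leiden may lack the two additional properties even after superpolynomially many iterations.}
  \label{tbl:guarantees}
  \begin{tabular}{llcc}
    \toprule
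    & & Leiden & Certified Leiden\\
    \midrule
    Each iteration & $\gamma$-separation, $\gamma$-connectivity & $\checkmark$ & $\checkmark$\\
    & Uniform $(\gamma/\alpha)$-density & & $\checkmark$\\
    & $\alpha$-subset optimality & & $\checkmark$\\
    Stable iteration & Node optimality, subpartition $\gamma$-density & $\checkmark$ & $\checkmark$\\
    Asymptotic & Uniform $\gamma$-density, subset optimality & $\checkmark$ & $\checkmark$\\
    \bottomrule
  \end{tabular}
\end{table}

\section{Complexity analysis}
\label{sec:complexity}

\noindent We now ask whether any efficient algorithm could give a stronger guarantee.
The two results below, proved in Appendix~\ref{app:bounds}, apply even to algorithms that are allowed to lower the quality.

\subsection{Fixed resolution}

Consider CPM on unweighted networks at a fixed rational $\gamma\in(0,1)$.
Then $\rho$ is bounded, so every fixed $\alpha>1$ is attained in deterministic polynomial time.
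In contrast, finding any subset optimal partition is NP-hard.
This determines exactly which constant factors can be guaranteed in polynomial time, assuming $\mathrm{P}\ne\mathrm{NP}$.

\subsection{Arbitrary resolution}

When the weights and the resolution are part of the input, an algorithm for $\alpha$-subset optimality yields a $2\alpha$-approximation for uniform sparsest cut.
A factor $\alpha=o(\sqrt{\log n})$ would therefore improve on~\cite{ARV}, which to our knowledge is still the best ratio for that problem.
A recent preprint~\cite{OpenAI} states that every constant ratio for uniform sparsest cut is NP-hard.
Given that result, no constant $\alpha$ is attainable in general unless $\mathrm{P}=\mathrm{NP}$.
None of our theorems depends on it.

\section{Discussion}

\noindent The Leiden algorithm reaches subset optimality in the limit, but it may remain far from it for exponentially long.
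We have shown that an explicit search over subsets gives an approximate form of this property in polynomial time, without giving up quality or any earlier guarantee.
For unweighted CPM at a fixed resolution, the approximation can be made arbitrarily close, and it cannot be made exact unless $\mathrm{P}=\mathrm{NP}$.

Our results concern the worst case, and we have not run experiments.
The search procedures are much more expensive than a Leiden iteration, and we have not tried to make the constants small.
It remains open whether similar guarantees are possible in nearly linear time, and whether the dependence on $N$ can be removed for modularity with very large weights.

\appendix

\section{Pseudo-code and mathematical notation}
\label{app:notation}

Throughout, $G=(V,E)$ is an undirected graph on $n\ge2$ nodes.
The weights $w_{uv}$ are non-negative rationals, with $w_{uv}=0$ for non-edges, and $G$ is \emph{unweighted} if all weights are $0$ or $1$.
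Node sizes are positive integers, $N=\|V\|$, and $\gamma>0$ is rational.
For modularity, we take integer weights and discard isolated nodes.
``Polynomial'' means polynomial in $N$ and the length of the input.
We write $x_+=\max\{x,0\}$, $\one_S$ for the indicator vector of $S$, and $|\cdot|_1$ and $|\cdot|_2$ for vector norms.

\begin{definition}
Let $1\le\alpha\le\infty$.
A partition $\P$ is \emph{$\alpha$-subset optimal} if Eq.~(\ref{eq:alpha}) holds for all $S\subseteq C\in\P$ and all $D\in\P\cup\{\emptyset\}$ with $D\ne C$.
\end{definition}

We write $\textsc{Leiden}(G,\P)$ for one iteration of the algorithm of~\cite{Leiden}.
It repeats the following phases, and each repetition is called a \emph{level}.
\begin{itemize}
  \item \emph{Local moving.}
  All nodes enter a queue in uniformly random order.
  The node at the front is removed, and it moves to a best community, possibly an empty one, if the gain is strictly positive.
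  After a move, its neighbours outside its new community are appended, unless they are already in the queue.
  The phase ends when the queue is empty.
  If every community is then a single node, the iteration ends.
  \item \emph{Refinement.}
  Each community $C$ is divided into singleton groups.
  A set $T\subseteq C$ is \emph{eligible} if $E(T,C-T)\ge\gamma\|T\|\,\|C-T\|$.
  The eligible nodes are visited in uniformly random order.
  A node that is still alone chooses among the eligible groups that it can join with a gain $\Delta\ge0$ in the quality of the refined partition, with probability proportional to $e^{\Delta/\theta}$.
  Staying alone is a choice with $\Delta=0$.
  \item \emph{Aggregation.}
  Each group is contracted into one node, and weights and sizes are added up.
  The communities stay the same.
\end{itemize}

We use the following results.
The definitions of $\gamma$-connectivity, node optimality and subpartition $\gamma$-density are those of~\cite{Leiden}, and they play no role in our proofs.

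\begin{theorem}[{\cite[Appendix D]{Leiden}}]
\label{thm:leiden}
Let $\P'=\textsc{Leiden}(G,\P)$.
Then $\P'$ is $\gamma$-separated and $\gamma$-connected.
Either $\Hf(\P')>\Hf(\P)$, or $\P'=\P$ and this partition is node optimal and subpartition $\gamma$-dense.
If $\P$ is not subset optimal, then $\P'\ne\P$ with positive probability.
\end{theorem}

Our algorithm takes a base procedure, which is either \textsc{Leiden} or \textsc{Merge}.
The latter merges two communities with a positive gain for as long as such a pair exists.
Both return a $\gamma$-separated partition without lowering the quality.
The function \textsc{Search} is supplied by Lemma~\ref{lem:sdp} or Lemma~\ref{lem:sampling}.

\medskip
\begin{algorithmic}[1]
  \Function{Certify}{Graph $G$, Partition $\P$}
    \Repeat
      \State $\P\gets\textsc{Base}(G,\P)$
      \State run $\textsc{Search}(C,D)$ for all $C\in\P$ and $D\in\P\cup\{\emptyset\}$ with $D\ne C$
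      \If{some call returns a set $S$}
        \State $S\mapsto D$ \Comment{Perform one of the moves found}
      \EndIf
    \Until{no call returned a set}
    \State \Return $\P$
  \EndFunction
\end{algorithmic}
\medskip

An iteration of the certified Leiden algorithm is a call of \textsc{Certify} with base \textsc{Leiden}.

\section{Slow convergence of the Leiden algorithm}
\label{app:slow}

In this appendix, the quality function is CPM and Leiden starts from the singleton partition.
Ties in the local moving phase may be broken arbitrarily.

\subsection{Badly assigned subsets}

Let $G_k$ be the unweighted graph on four disjoint sets $R,S,X,Y$, of sizes $k,3k,9k,6k$, in which
\[
  C=R\cup S,\qquad S\cup X,\qquad D=X\cup Y
\]
are cliques and there are no other edges.
We run Leiden on a disjoint union of copies of $G_k$.
No community ever meets two copies, because an empty community is a strictly better destination for a node than a non-empty one without neighbours of that node.

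We first show that a copy has a constant probability of being divided into $C$ and $D$.

\begin{lemma}
\label{lem:entry}
Let $k$ be sufficiently large.
For each copy of $G_k$ there is an event of probability at least $1/5000$, determined by the relative order of its nodes in the first queue, on which $C$ and $D$ are communities once each of these nodes has been visited once.
\end{lemma}
\begin{proof}
We require that the first node of the copy lies in $R$ and the next three in $Y$.
This has probability at least $\frac1{19}\cdot\frac1{4^3}$.
We also require that in no prefix of the remaining order the nodes in $X$ outnumber the other nodes by $3$, and the same for $S$.
By the reflection principle, a random arrangement of $i$ steps up and $j\ge i$ steps down reaches height $3$ with probability $\binom{i+j}{j+3}/\binom{i+j}{j}\le(i/j)^3$.
The second requirement therefore fails with conditional probability at most
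\[
  \Bigl(\frac{9k}{10k-4}\Bigr)^3+\Bigl(\frac{3k}{16k-4}\Bigr)^3<\frac34 .
\]
Both requirements hold with probability at least $1/(19\cdot4^4)>1/5000$.
Let $n_R,n_S,n_X,n_Y$ count the nodes of each type among the first $t$ nodes of the copy.
The requirements imply
\begin{equation}
  t-2n_X\ge2\quad\text{and}\quad t-2n_S\ge2\qquad\text{for all }t\ge2.
  \label{eq:ballot}
\end{equation}

All first visits precede all second visits.
The first node joins some $a\in C$, and the second joins some $b\in D$.
We claim that after $t\ge2$ visits the only non-singleton communities in the copy are $A$, consisting of $a$ and the visited nodes of $C$, and $B$, consisting of $b$ and the visited nodes of $D$.

Let $v$ be the next node.
Define the score of a community as the number of neighbours of $v$ in it minus the number of non-neighbours, not counting $v$.
The gain of a move is half the difference in score.
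Suppose that $v\in C$.
The score of $A$ is $|A-v|\ge n_R+n_S$.
The score of $B$ is negative if $v\in R$.
If $v\in S$, it is at most $n_X-n_Y+1$, which is less than $n_R+n_S$ by Eq.~(\ref{eq:ballot}).
Every other community has score at most $1$.
If $v\notin A$, the score of $A$ is at least $2$, so $v$ joins $A$.
If $v=a$, it is at least $1$, so $v$ stays.
The case $v\in D$ is the same, using $n_S-n_R+1<n_X+n_Y$.
The claim follows by induction, and at the end $A=C$ and $B=D$.
\end{proof}

The following theorem shows that Leiden rarely leaves this partition.

\begin{theorem}
\label{thm:slow}
Let $\gamma=\frac12$.
For every $\eta>0$ there are $c>0$ and arbitrarily large unweighted graphs such that, for every $\theta>0$, with probability at least $1-\eta$ none of the first $2^{cn}$ iterations of Leiden returns an $\infty$-subset optimal partition.
\end{theorem}
\begin{proof}
Take $L$ copies of $G_k$, where $L$ is a constant with $(1-1/5000)^L\le\eta/2$.
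The relative orders in different copies are independent.
With probability at least $1-\eta/2$, the event of Lemma~\ref{lem:entry} therefore occurs in some copy, and we fix the first such copy.
As long as $C$ and $D$ are communities, Eq.~(\ref{eq:alpha}) fails even for $\alpha=\infty$, because
\[
  E(S,D)-\tfrac12|S|\,|D|=\tfrac92k^2>3k^2=E(S,C-S).
\]

We determine which sets can move with a positive gain.
Since $C$ and $D$ are cliques, no set gains by moving to an empty community.
If $T\subseteq D$ has $z$ nodes, of which $z_X$ lie in $X$, then
\[
  2\Delta\Hf(T\mapsto C)=k(6z_X-4z)-z(15k-z).
\]
For $z\le13k$ this is at most $2kz-z(15k-z)\le0$.
For $z>13k$, the bound $z_X\le9k$ shows that it is at most $(4k-z)(15k-z)\le0$.
If $T\subseteq C$ has $z$ nodes, of which $z_S$ lie in $S$, then
\[
  2\Delta\Hf(T\mapsto D)=k(18z_S-15z)-z(4k-z).
\]
This can be positive only if $z_S>\frac56z$ and, since $z_S\le z$, only if $z>k$.
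Call a set with these two properties \emph{exceptional}.
We have $|S|=\frac34|C|$.
By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, at most a fraction $e^{-k/72}$ of the subsets of $C$ of any given size is exceptional.

For each iteration, generate in advance the partitions $\Q_0,\Q_1,\dots$ of $C$ that arise from singletons by repeated refinement and aggregation when $C$ is kept as a community.
The actual iteration can be coupled to follow this sequence until a move changes $C$ or $D$.
Such a move requires an exceptional set in some $\Q_\ell$.

The sequence depends only on the clique induced by $C$, so its distribution is invariant under permutations of $C$.
Hence all subsets of the same size have the same probability of occurring in it.
Any two sets that occur are nested or disjoint, so at most $2|C|=8k$ different sets occur.
The expected number of exceptional sets among them is thus at most $8ke^{-k/72}$.
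The probability that $C$ or $D$ changes within $e^{k/100}$ iterations is at most $8ke^{k/100-k/72}$, which is below $\eta/2$ for large $k$.
Since $n=19kL$, the theorem follows.
\end{proof}

\subsection{Badly connected communities}

With weights, a simpler construction shows that sparse cuts can also survive.

\begin{theorem}
\label{thm:sparse}
Let $\gamma=\frac13$ and fix $\theta>0$.
For an integer $W\ge2$, join two cliques, each with $W^2$ nodes and unit weights, by a perfect matching with edges of weight $W$.
The cut between the cliques has density $1/W=\sqrt{2/n}$.
Nevertheless, with probability tending to $1$ as $W\to\infty$, each of the first $e^{W/(2\theta)}$ iterations of Leiden returns $\{V\}$.
\end{theorem}
\begin{proof}
Call the two ends of a matching edge a \emph{pair}.
Suppose that all groups or communities are singletons or pairs.
A singleton then gains $W-\frac13$ by joining its partner, and at most $\frac23$ from any other choice.
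The first local moving phase of the first iteration therefore produces the partition into pairs.
In an iteration that starts from $\{V\}$, the first local moving phase changes nothing, since $W^2-1+W\ge\frac13(2W^2-1)$.

In both situations, all nodes are eligible in the refinement that follows.
While only pairs have been formed, a visited singleton fails to choose its partner with probability at most $ne^{-(W-1)/\theta}$.
So, except with probability $n^2e^{-(W-1)/\theta}$, the groups are exactly the pairs.
The iteration then returns a $\gamma$-separated partition into unions of pairs.
Any two pairs are joined by weight $2>4\gamma$, so this partition is $\{V\}$.
A union bound over the iterations completes the proof.
\end{proof}

\section{Searching for improving subsets}
\label{app:search}

In this appendix, $\P$ is a $\gamma$-separated partition.
We fix $C\in\P$ and $D\in\P\cup\{\emptyset\}$ with $D\ne C$, and we put $M=\|C\|$.
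For $v\in C$ and $S\subseteq C$, define
\[
  b_v=E(v,D)-\gamma\|v\|\,\|D\|,\qquad
  f(S)=E(S,C-S)-\sum_{v\in S}b_v,\qquad
  \Pi(S)=\|S\|\,\|C-S\|.
\]
Then $\Delta\Hf(S\mapsto D)=\gamma\Pi(S)-f(S)$.
We call $S$ \emph{$\alpha$-violating} if Eq.~(\ref{eq:alpha}) fails, that is, if $f(S)<\frac\gamma\alpha\Pi(S)$.
We have $f(\emptyset)=0$, and $\gamma$-separation gives $f(C)\ge0$.
A violating set is therefore different from $\emptyset$ and $C$, and it has $\Pi(S)\ge1$.

\subsection{Search by semidefinite programming}

A pseudometric $d$ has \emph{negative type} if there are vectors $z_v$ with $d(u,v)=|z_u-z_v|_2^2$.
A real function $\psi$ is \emph{Lipschitz} if $|\psi(u)-\psi(v)|\le d(u,v)$ for all $u,v$.
A Lipschitz function on a subset $Z$ extends to the whole space by $v\mapsto\min_{z\in Z}(\psi(z)+d(z,v))$.
We use the theorem of Arora, Rao and Vazirani in its form for product weights.

\begin{theorem}[\cite{ARV,FHL}]
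\label{thm:arv}
There is an absolute constant $\kappa$ with the following property.
Given a pseudometric $d$ of negative type on at most $k$ points, where $k\ge2$, and a probability distribution on these points, one can find in expected polynomial time a Lipschitz function $\psi$ with
\[
  \Ex|\psi(u)-\psi(v)|\ge\frac{\Ex\,d(u,v)}{\kappa\sqrt{\log k}},
\]
where $u$ and $v$ are drawn independently from the distribution.
\end{theorem}

The conclusion can be checked for a given $\psi$, which is why randomness affects only the running time.

From now on, let $k=\min\{n,8\rho\}$, and let $\beta$ be a positive integer with $\kappa\sqrt{\log k}\le\beta=O(\sqrt{\log k})$.
As in relaxations of directed cut problems~\cite{ACMM}, we add an auxiliary point $o$, which represents the nodes that stay in $C$.
For a pseudometric $d$ on $C\cup\{o\}$ and a function $\psi$ on $C$, put
\[
  \Pi(d)=\sum_{\{u,v\}}\|u\|\,\|v\|\,d(u,v),\qquad
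  \Pi(\psi)=\sum_{\{u,v\}}\|u\|\,\|v\|\,|\psi(u)-\psi(v)|.
\]
Here and below, sums over pairs run over unordered pairs in $C$.

The next lemma is the reason why our bound depends on $\rho$.
It allows $\psi$ to stretch some edges, provided that the total stretch is small.

\begin{lemma}
\label{lem:embedding}
Given a pseudometric $d$ of negative type on $C\cup\{o\}$, one can find in expected polynomial time a function $\psi$ on $C$ such that
\begin{enumerate}
  \item[(a)] $|\psi(v)|\le d(v,o)$ for all $v\in C$;
  \item[(b)] $\Pi(\psi)\ge\Pi(d)/(160\beta)$;
  \item[(c)] $\sum_{\{u,v\}}w_{uv}\bigl(|\psi(u)-\psi(v)|-d(u,v)\bigr)_+\le\frac\gamma4\Pi(\psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In expectations, $u$ and $v$ are independent nodes of $C$, drawn with probability proportional to size.
Define $r$ by $\Ex\,d(u,v)=20\beta r$.
If $r=0$, take $\psi=0$, so assume that $r>0$.
Since $\Pi(d)=10\beta rM^2$, condition (b) reads $\Pi(\psi)\ge rM^2/16$.

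Suppose that we have a Lipschitz function $\psi$ on $C\cup\{o\}$ with
\begin{equation}
  \Ex|\psi(u)-\psi(v)|\ge r.
  \label{eq:spread}
\end{equation}
Then $\psi-\psi(o)$ satisfies (a), (b) and (c).
If $|C|\le k$, Theorem~\ref{thm:arv} and extension to $o$ give such a function.
We may therefore assume that $|C|>k$, so that $k=8\rho$.

Let $B(v)=\{u\in C\mid d(u,v)\le r\}$.
Call $v\in C$ \emph{crowded} if $\|B(v)\|\ge M/(8\rho)$.
We distinguish two cases.

\emph{Case 1: the crowded nodes have total size at least $M/2$.}
Choose a maximal set $Z$ of crowded nodes with pairwise distances greater than $2r$.
The sets $B(z)$ for $z\in Z$ are disjoint, so $|Z|\le8\rho=k$.
The function $h(v)=d(v,Z)$ is Lipschitz, and by maximality it is at most $2r$ on crowded nodes.
If $\Ex\,h(u)\ge4r$, then
\[
  \Ex|h(u)-h(v)|\ge\Pr(v\text{ is crowded})\,\bigl(\Ex\,h(u)-2r\bigr)\ge r,
\]
so $h$ satisfies Eq.~(\ref{eq:spread}).

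Otherwise, let $\pi(v)$ be a point of $Z$ nearest to $v$.
By the triangle inequality,
\[
  \Ex\,d(\pi(u),\pi(v))\ge20\beta r-8r\ge12\beta r.
\]
Apply Theorem~\ref{thm:arv} to $Z$ with the distribution of $\pi(u)$, and extend the resulting function $\psi$ to $C\cup\{o\}$.
Then
\[
  \Ex|\psi(u)-\psi(v)|\ge\Ex|\psi(\pi(u))-\psi(\pi(v))|-2\,\Ex\,h(u)\ge12r-8r,
\]
which again gives Eq.~(\ref{eq:spread}).

\emph{Case 2: the uncrowded nodes have total size more than $M/2$.}
The uncrowded nodes within distance $r/2$ of $o$ all lie in $B(v)$ for any one of them, $v$.
Their total size is thus less than $M/(8\rho)\le M/16$.
Each individual uncrowded node also has size less than $M/16$.
By adding nodes one at a time, we can therefore choose a set $U$ of uncrowded nodes, all at distance more than $r/2$ from $o$, with $M/4\le\|U\|\le M/2$.

Let $\psi=\frac r2\one_U$.
Then (a) holds, and (b) follows from
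\[
  \Pi(\psi)=\tfrac r2\|U\|\,(M-\|U\|)\ge\tfrac r4\|U\|M\ge\tfrac1{16}rM^2.
\]
A pair contributes to (c) only if it consists of a node $u\in U$ and a node $v\in B(u)$.
Since $w_{uv}\le\rho\gamma\|u\|\,\|v\|$, the sum in (c) is at most
\[
  \frac r2\sum_{u\in U}\rho\gamma\|u\|\,\|B(u)\|\le\frac{\gamma r}{16}\|U\|M\le\frac\gamma4\Pi(\psi).
  \qedhere
\]
\end{proof}

We now turn $\psi$ into a move.
The terms $b_v$ can have either sign, so the rounding has to preserve them exactly.
We achieve this by thresholding both the sum and the difference of two functions, a device used by Lau, Tung and Wang~\cite{LTW} for directed cuts.

\begin{lemma}
\label{lem:sdp}
Let $\alpha=1280\beta$.
There is a procedure, running in expected polynomial time, that either returns a set $S\subseteq C$ with $\Delta\Hf(S\mapsto D)>\gamma/2$ or correctly reports that there is no $\alpha$-violating set.
\end{lemma}
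\begin{proof}
Define
\[
  F(d)=\sum_{\{u,v\}}w_{uv}\,d(u,v)-\sum_{v\in C}b_v\,d(v,o).
\]
We minimise $F(d)-\frac{2\gamma}{\alpha}\Pi(d)$ over the pseudometrics $d\le1$ of negative type on $C\cup\{o\}$.
This is a semidefinite programme.
Its feasible region is bounded, and it contains a ball of inverse polynomial radius around the metric with all distances $\frac12$.
We can therefore compute in polynomial time an exactly feasible rational $d$ whose value is within $\gamma/\alpha$ of the minimum~\cite{GLS}.

If $S$ is $\alpha$-violating, the pseudometric $|\one_S(u)-\one_S(v)|$, with $o\notin S$, is feasible and has value $f(S)-\frac{2\gamma}\alpha\Pi(S)<-\gamma/\alpha$.
So, if the computed value is non-negative, we can report that no such set exists.

Suppose that the computed value is negative.
Take $\psi$ from Lemma~\ref{lem:embedding}.
By (b),
\begin{equation}
  F(d)<\frac{2\gamma}{\alpha}\Pi(d)\le\frac\gamma4\Pi(\psi).
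  \label{eq:sdpvalue}
\end{equation}
Put $\phi(v)=d(v,o)$, $x=(\phi+\psi)/2$ and $y=(\phi-\psi)/2$.
Both $x$ and $y$ are non-negative by (a).
Extend $f$ to functions by
\[
  f(x)=\sum_{\{u,v\}}w_{uv}|x(u)-x(v)|-\sum_{v\in C}b_vx(v).
\]
We have $x+y=\phi$, and $\frac12|s+t|+\frac12|s-t|=\max\{|s|,|t|\}$ for all real $s,t$.
Using that $\phi$ is Lipschitz, then (c) and Eq.~(\ref{eq:sdpvalue}), and finally $\psi=x-y$, we obtain
\begin{align*}
  f(x)+f(y)
  &=\sum_{\{u,v\}}w_{uv}\max\bigl\{|\phi(u)-\phi(v)|,\,|\psi(u)-\psi(v)|\bigr\}-\sum_{v\in C}b_v\phi(v)\\
  &\le F(d)+\sum_{\{u,v\}}w_{uv}\bigl(|\psi(u)-\psi(v)|-d(u,v)\bigr)_+\\
  &<\frac\gamma2\Pi(\psi)\ \le\ \frac\gamma2\bigl(\Pi(x)+\Pi(y)\bigr).
\end{align*}
Since $x\ge0$, the values $f(x)$ and $\Pi(x)$ are the integrals over $\tau\ge0$ of $f$ and $\Pi$ on the level sets $\{v\mid x(v)>\tau\}$.
The same holds for $y$.
Some level set $S$ of $x$ or $y$ therefore has $f(S)<\frac\gamma2\Pi(S)$, and we find it by trying all level sets.
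This set is $2$-violating, so $\Pi(S)\ge1$ and $\Delta\Hf(S\mapsto D)>\frac\gamma2\Pi(S)\ge\frac\gamma2$.
\end{proof}

\subsection{Search by sampling}

The second procedure uses the exhaustive sampling method of Arora, Karger and Karpinski~\cite{AKK}.
That method has an additive error, which is too large if $S$ or $C-S$ is small.
In that case, however, the gain is nearly linear and can be optimised directly.

\begin{lemma}
\label{lem:sampling}
Let $0<\varepsilon\le1$.
There is a deterministic procedure, running in time $2^{O(\rho^3/\varepsilon^3)}$ times a polynomial, that either returns a set $S\subseteq C$ with $\Delta\Hf(S\mapsto D)\ge\varepsilon\gamma/4$ or correctly reports that there is no $(1+\varepsilon)$-violating set.
\end{lemma}
\begin{proof}
The procedure builds a list of candidate sets and returns the best one if its gain is at least $\varepsilon\gamma/4$.
We have to show that it returns a set whenever a $(1+\varepsilon)$-violating set $S$ exists.

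Let $T$ be whichever of $S$ and $C-S$ has the smaller size, and let $t=\|T\|$, so that $1\le t\le M/2$.
Define a matrix indexed by $C$ by $B_{uv}=w_{uv}-\gamma\|u\|\,\|v\|$ for $u\ne v$ and $B_{vv}=0$.
Then
\begin{equation}
  -\gamma\|u\|\,\|v\|\le B_{uv}\le(\rho-1)\gamma\|u\|\,\|v\|.
  \label{eq:entries}
\end{equation}
Moving the set with indicator vector $x$ gains $b\cdot x-x^\top B(\one-x)$.
Moving its complement gains $b\cdot(\one-x)-x^\top B(\one-x)$.
Both expressions have the form
\[
  g(x)=g_0+c\cdot x+x^\top Bx.
\]
The procedure tries both forms and every integer $t\le M/2$.
For the correct choice,
\[
  g(\one_T)=\Delta\Hf(S\mapsto D)>\frac{\varepsilon}{1+\varepsilon}\gamma t(M-t)\ge\frac{\varepsilon\gamma tM}{4}.
\]
The function $g$ is affine in each coordinate.
Any $x\in[0,1]^C$ can thus be rounded to an indicator vector, one coordinate at a time, without decreasing $g$.
Since $tM\ge2$, it suffices to list an $x\in[0,1]^C$ with
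\begin{equation}
  g(x)\ge g(\one_T)-\frac{\varepsilon\gamma tM}{8}.
  \label{eq:target}
\end{equation}

First suppose that $t\le\varepsilon M/(8\rho)$.
Let $x$ maximise $c\cdot x$ over $[0,1]^C$ subject to $\sum_v\|v\|x_v\le t$.
Then $c\cdot x\ge c\cdot\one_T$.
By Eq.~(\ref{eq:entries}), $x^\top Bx\ge-\gamma t^2$ and $\one_T^\top B\one_T\le(\rho-1)\gamma t^2$.
Hence $g(x)\ge g(\one_T)-\rho\gamma t^2$, which gives Eq.~(\ref{eq:target}).

Now suppose that $t>\varepsilon M/(8\rho)$, and let $K=\lceil(16\rho/\varepsilon)^3\rceil$.
If $M\le K$, we list all subsets of $C$.
Otherwise, choose a prime $p$ with $M\le p\le2M$, and assign to the nodes $v\in C$ disjoint sets of $\|v\|$ residues modulo $p$.
For independent uniform residues $s_0$ and $s_1$, the residues $s_0+is_1$ with $1\le i\le K$ are uniform and pairwise independent.
Let $u_i$ be the node to which the $i$th residue is assigned, if there is one.
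Put
\[
  I=\{i\mid u_i\in T\},\qquad y_v=\frac pK\sum_{i\in I}\frac{B_{vu_i}}{\|u_i\|}.
\]
Then $y_v$ has mean $(B\one_T)_v$.
By pairwise independence and Eq.~(\ref{eq:entries}), its variance is at most $\frac{pt}{K}(\rho\gamma\|v\|)^2$.
Consequently,
\[
  \Ex\,|B\one_T-y|_1\le\rho\gamma M\sqrt{\frac{2Mt}{K}}\le\rho\gamma tM\sqrt{\frac{16\rho}{\varepsilon K}}\le\frac{\varepsilon\gamma tM}{16}.
\]
The procedure enumerates all $p^2$ pairs $(s_0,s_1)$ and all of the at most $2^K$ possibilities for $I$.
One of the resulting vectors $y$ satisfies $|B\one_T-y|_1\le\varepsilon\gamma tM/16$.

For each $y$, we list a maximiser over $[0,1]^C$ of
\[
  \Lambda(x)=g_0+c\cdot x+y\cdot x-|Bx-y|_1,
\]
found by linear programming.
On $[0,1]^C$ we have $|x\cdot(Bx-y)|\le|Bx-y|_1$, and hence
\[
  g(x)-2|Bx-y|_1\le\Lambda(x)\le g(x).
\]
For the good vector $y$, the maximiser $x$ satisfies $g(x)\ge\Lambda(x)\ge\Lambda(\one_T)\ge g(\one_T)-\varepsilon\gamma tM/8$.
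This is Eq.~(\ref{eq:target}).
\end{proof}

\section{Guarantees of the certified Leiden algorithm}
\label{app:guarantees}

\subsection{Guarantees in each iteration}

To bound the number of moves, we use that a $\gamma$-separated partition has limited room for improvement, however large the weights are.

\begin{lemma}
\label{lem:room}
If $\P$ is $\gamma$-separated, then $\Hf(\P')-\Hf(\P)\le\gamma N^2/2$ for every partition $\P'$.
\end{lemma}
\begin{proof}
A pair within a community of $\P$ contributes at most $\gamma\|u\|\,\|v\|$ to the difference.
A pair in different communities of $\P$ contributes at most $w_{uv}$.
By $\gamma$-separation, the sum of $w_{uv}$ over the latter pairs is at most the sum of $\gamma\|u\|\,\|v\|$ over the same pairs.
The difference is therefore at most $\gamma\sum_{\{u,v\}\subseteq V}\|u\|\,\|v\|\le\gamma N^2/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}
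\label{thm:main}
Let $\P$ be any partition of $G$, and let $\P'=\textsc{Certify}(G,\P)$, with base \textsc{Leiden} or \textsc{Merge}.
Then $\Hf(\P')\ge\Hf(\P)$, and $\P'$ is $\alpha$-subset optimal, with the following bounds.
\begin{enumerate}
  \item With the search of Lemma~\ref{lem:sdp}, $\alpha=O\bigl(\sqrt{\log\min\{n,\rho\}}\bigr)$.
  The base is called at most $N^2+1$ times, and the remaining work takes expected polynomial time.
  \item With the search of Lemma~\ref{lem:sampling}, $\alpha=1+\varepsilon$.
  The base is called at most $2N^2/\varepsilon+1$ times, and the remaining work is deterministic and takes time $2^{O(\rho^3/\varepsilon^3)}$ times a polynomial.
\end{enumerate}
With base \textsc{Merge}, these time bounds cover the whole computation.
\end{theorem}
\begin{proof}
No step lowers the quality.
The search is always applied to an output of the base, which is $\gamma$-separated, so Lemmas~\ref{lem:sdp} and~\ref{lem:sampling} apply.
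By Lemma~\ref{lem:room}, the quality rises by at most $\gamma N^2/2$ after the first call of the base.
Every pass through the loop except the last makes a move that gains at least $\gamma/2$ in the first case and at least $\varepsilon\gamma/4$ in the second.
This bounds the number of passes.
Each pass makes at most $n^2$ searches, and \textsc{Merge} makes fewer than $n$ mergers.
In the last pass, every search reports that there is no $\alpha$-violating set, so $\P'$ is $\alpha$-subset optimal.
\end{proof}

On unweighted graphs, the calls of \textsc{Leiden} also take expected polynomial time, if a random choice counts as one step.
Indeed, $\Hf$ takes at most $(m+1)(N^2+1)$ values.
This bounds the number of moves, and each move appends at most $n$ nodes to the queue.
At a level without moves, all nodes are eligible.
Unless the level is the last, some community has at least two nodes.
The first of them to be visited in the refinement can join another with a non-negative gain, so it merges with probability at least $\frac12$.
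The expected number of such levels is therefore at most $2n$.

\subsection{Stable iterations and asymptotic guarantees}

The search step costs none of the guarantees of the Leiden algorithm.

\begin{theorem}
\label{thm:retained}
Let $\P_{t+1}=\textsc{Certify}(G,\P_t)$, with base \textsc{Leiden}.
Every $\P_{t+1}$ is $\gamma$-separated and $\gamma$-connected.
If $\P_{t+1}=\P_t$, this partition is node optimal and subpartition $\gamma$-dense.
With probability $1$, the sequence is eventually constant, and its limit is subset optimal and hence uniformly $\gamma$-dense.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:leiden}.
The first claim holds because $\P_{t+1}$ is an output of \textsc{Leiden}.
Every change of the partition strictly raises the quality.
So $\P_{t+1}=\P_t$ implies that the first call of \textsc{Leiden} returned $\P_t$, which gives the second claim.
There are finitely many partitions, so the sequence is eventually constant.
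A partition that is not subset optimal is improved with a fixed positive probability in every iteration that starts from it.
It is therefore the limit with probability $0$.
\end{proof}

\section{Bounds on attainable guarantees}
\label{app:bounds}

In this appendix, the quality function is CPM.
A subset is called \emph{proper} if it is neither empty nor the whole set.
The density of a sparsest cut of $G$ is
\[
  \Phi=\min_{X\text{ proper}}\frac{E(X,V-X)}{|X|\,|V-X|}.
\]
The link between $\Phi$ and optimal partitions is known~\cite{Veldt,Louf}.
It extends to partitions with only local guarantees.

\begin{lemma}
\label{lem:phi}
Let $\P$ be $\gamma$-separated and uniformly $(\gamma/\alpha)$-dense.
If $\P=\{V\}$, then $\Phi\ge\gamma/\alpha$.
Otherwise, every $C\in\P$ defines a cut of density at most $\gamma$.
\end{lemma}
\begin{proof}
The first claim is the definition of uniform density.
For the second, sum $E(C,D)\le\gamma|C|\,|D|$ over all communities $D\ne C$.
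\end{proof}

We first treat $\alpha=1$.
Sparsest cut is NP-hard~\cite{MS}, but we need hardness for unweighted graphs at a prescribed density, with ties excluded.
Like~\cite{MS}, we start from maximum cut.

\begin{theorem}
\label{thm:hard}
For every fixed rational $\gamma\in(0,1)$, it is NP-hard to find a partition of an unweighted graph that is both $\gamma$-separated and uniformly $\gamma$-dense.
In particular, it is NP-hard to find a subset optimal partition.
\end{theorem}
\begin{proof}
It is NP-hard to decide whether an unweighted graph $F$ on $\nu$ nodes has a cut with at least $K$ edges, where $1\le K\le|E(F)|$~\cite{GJS}.
We construct $G$ with $\Phi<\gamma$ if it does and $\Phi>\gamma$ if it does not.
By Lemma~\ref{lem:phi}, a partition as in the theorem equals $\{V\}$ exactly in the second case.

\emph{Signed weights.}
Add a twin $v'$ for each node $v$ of $F$, giving a set of $h=2\nu$ indices, and fix a node $v_1$ of $F$.
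For a set $S$ of indices, let $p(S)$ be the number of twin pairs that it separates, and let $\operatorname{cut}(S)$ be the number of edges of $F$ that it separates.
Let $\chi(S)$ be $1$ if it separates $v_1$ from $v_1'$, and $0$ otherwise.
Define
\[
  J(S)=(2|E(F)|+1)\bigl[|S|(h-|S|)-\nu p(S)\bigr]+(2K-1)\chi(S)-2\operatorname{cut}(S).
\]
Then $J(S)=\sum_{i\in S,\,j\notin S}J_{ij}$ for symmetric integers $J_{ij}$, whose maximum absolute value $J^*$ is polynomial in $h$.

Writing $p=p(S)$, we have $|S|(h-|S|)\ge p(2\nu-p)\ge\nu p$.
For proper $S$, the expression in square brackets is thus zero if $p=\nu$ and at least $1$ otherwise.
In the first case $J(S)=2K-1-2\operatorname{cut}(S)$, and in the second $J(S)>0$.
Every cut of $F$ arises from a set with $p=\nu$.
So some $J(S)$ is negative if $F$ has a cut with at least $K$ edges, and otherwise $J(S)>0$ for all proper $S$.

\emph{Bipartite graphs of density close to $\gamma$.}
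Write $\gamma=a/b$ with integers $0<a<b$, and let $q=b^{\ell+1}$ for an integer $\ell$ chosen below.
Define a $q\times q$ zero-one matrix $A$ indexed by $\mathbb{Z}_b^\ell\times\mathbb{Z}_b$.
Its entry at $((x,r),(y,s))$ is $1$ if and only if $x\cdot y+r+s\in\{0,\dots,a-1\}$ modulo $b$.
All row and column sums equal $\gamma q$.

Let $\omega=e^{2\pi\mathrm{i}/b}$.
Fourier expansion writes $A-\gamma\one\one^\top$ as a combination of the matrices $(\omega^{j(x\cdot y+r+s)})$ for $1\le j<b$, with coefficients of absolute value at most $1$.
The $j$th matrix is the tensor product of one matrix of operator norm $b$ and $\ell$ matrices of operator norm $\sqrt{b\gcd(j,b)}\le b/\sqrt2$.
Hence $A-\gamma\one\one^\top$ has operator norm at most $bq2^{-\ell/2}$.

The bipartite graph of $A$ and its bipartite complement are regular, so both decompose into perfect matchings.
Provided that $J^*\le q/b$, we can add or remove $|J_{ij}|$ perfect matchings to obtain a zero-one matrix $A_{ij}$ with all row and column sums $\gamma q+J_{ij}$.
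We do this for $i<j$ and set $A_{ji}=A_{ij}^\top$.
The matrix $B_{ij}=A_{ij}-\gamma\one\one^\top$ has row and column sums $J_{ij}$ and operator norm at most $\lambda=bq2^{-\ell/2}+J^*$.
Choose $\ell=O(\log h)$ so large that $J^*\le q/b$ and
\begin{equation}
  (1-\gamma)q>h\lambda+2hJ^*.
  \label{eq:q}
\end{equation}
As $b$ is fixed, $q$ is polynomial in $h$.

\emph{The graph.}
Let $G$ have a clique of $q$ nodes for each index $i$, with cliques $i$ and $j$ joined according to $A_{ij}$.
For $X\subseteq V$, write the indicator vector of $X$ on clique $i$ as $x_i\one+z_i$ with $z_i\perp\one$.
Then $x_i\in[0,1]$ and $|z_i|_2^2=qx_i(1-x_i)$.
Put $\sigma=\sum_ix_i(1-x_i)$ and $\Gamma(X)=E(X,V-X)-\gamma|X|\,|V-X|$.
Summing over ordered pairs of indices,
\[
  \Gamma(X)=(1-\gamma)q^2\sigma+q\sum_{i\ne j}J_{ij}x_i(1-x_j)-\sum_{i\ne j}z_i^\top B_{ij}z_j.
\]
The last sum is at most $\lambda(\sum_i|z_i|_2)^2\le\lambda hq\sigma$.
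Let $S=\{i\mid x_i>\frac12\}$.
Rounding $x_i$ to $\one_S(i)$ changes it by at most $2x_i(1-x_i)$, and each partial derivative of $\sum_{i\ne j}J_{ij}x_i(1-x_j)$ has absolute value at most $hJ^*$ on $[0,1]^h$.
It follows that
\[
  \Gamma(X)\ge qJ(S)+q\sigma\bigl[(1-\gamma)q-h\lambda-2hJ^*\bigr],
\]
and $\Gamma(X)=qJ(S)$ if $\sigma=0$.

If some $J(S)$ is negative, the corresponding union of cliques has $\Gamma(X)<0$, so $\Phi<\gamma$.
Otherwise $J$ is non-negative, and positive on proper sets.
Every proper $X$ has $\sigma>0$ or gives a proper $S$, so $\Gamma(X)>0$ by Eq.~(\ref{eq:q}).
Hence $\Phi>\gamma$.
\end{proof}

Finally, we consider the case in which the resolution is part of the input.

\begin{theorem}
\label{thm:sparsest}
Let $\alpha=\alpha(n)\le n$.
Suppose that a polynomial-time algorithm finds a $\gamma$-separated and uniformly $(\gamma/\alpha)$-dense partition for every weighted graph and every $\gamma$.
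Then a cut of density at most $2\alpha\Phi$ can be found in polynomial time.
\end{theorem}
\begin{proof}
We may assume that $G$ is connected.
Let $w_{\min}$ and $w_{\max}$ be its smallest and largest positive weights, so that $w_{\min}/n^2\le\Phi\le w_{\max}$.
Run the algorithm with $\gamma=2nw_{\max}$, and keep halving $\gamma$ until it returns $\{V\}$.
By Lemma~\ref{lem:phi}, this does not happen in the first run, and it happens at the latest when $\gamma<\Phi$.
The number of runs is therefore polynomial.
At the final value of $\gamma$ we have $\gamma\le\alpha\Phi$.
The preceding run gave a cut of density at most $2\gamma\le2\alpha\Phi$.
\end{proof}

\end{document}
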